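\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Price}{\operatorname{Price}}
\newcommand{\clip}{\operatorname{clip}}

\title{The Price of Permanent Fairness in the Labor Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Chen argued that when social groups are inherently equal, a hiring constraint can bring about equal outcomes and then fall out of use. Their argument requires differences between groups to contract. We determine what inherent equality guarantees when nothing is assumed about stability. In our market, the prospects of each of $n$ workers may depend on the whole record of recent generations and on a random social network, in an arbitrarily unstable way. We assume only that each person has bounded total influence and that the groups are interchangeable in distribution. In such markets a temporary intervention can fail, and the usual statistical parity constraint can reverse a constant fraction of hiring decisions forever. We prove that exact parity can nevertheless be maintained in every generation by reversing an average of $O(n^{2/3}\log^{1/3}n)$ decisions per generation. The exponent is optimal: some markets require $\Omega(n^{2/3})$ reversals even for rough equality. The proof uses a Borsuk--Ulam theorem to show that a symmetric market cannot make a fair history too improbable, and then steers the market along such a history as workers arrive.
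\end{abstract}

\section{Introduction}

Hiring decisions, whether made by people or by algorithms, shape the applicants of the future. A skilled job brings income, contacts and standing, which pass to children and neighbors and alter what they can afford to learn. Research on long-term fairness therefore judges a hiring rule by what happens when it is applied repeatedly. One of its basic questions is whether equality between groups can be made to last without heavy and unending regulation.

The economics of discrimination shows that groups with identical abilities can remain unequal indefinitely \cite{arrow,coate}. Hu and Chen \cite{hu} drew a hopeful conclusion from this. If the groups are inherently equal, their inequality is a product of history, and an intervention that repairs the history should be able to recede. They proposed imposing statistical parity at the entrance to the labor market, and argued that the constraint becomes unnecessary as group reputations converge.

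Their argument summarizes each group by its reputation and treats the evolution of reputations as a contraction. An actual labor market need have neither property. Advantage is carried by particular families and networks, so two groups with equal employment rates may have very different futures. Feedback may also magnify differences, and a finite population produces new differences by chance in every generation. We give a simple market in which every temporary intervention is eventually undone and the parity constraint must reverse a constant fraction of all decisions forever. It is then natural to suspect that the hopeful conclusion belongs only to stable markets.

We show that a precise version of it holds without any stability. We measure an intervention by the number of hiring decisions that it reverses. The \emph{price of permanent fairness} is the least long-run average number of reversals per generation that keeps the groups at exact parity. Over all markets with $n$ workers per generation, inherently equal groups and bounded individual influence, the worst-case price is
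\[
n^{2/3},\qquad\text{up to a factor of } O(\log^{1/3}n).
\]
The fraction of decisions that must be touched thus vanishes at a polynomial rate, whatever the dynamics. The upper bound needs no contraction, monotonicity or convergence, and no restriction on the dimension of the state. If parity is required separately in each of $m$ occupations or regions, the price becomes $m^{1/3}n^{2/3}$, up to the same factor.

Our policy has two parts. A short-term intervention replaces the inherited history with an equal one. A light intervention then preserves parity for $T$ generations at an average cost of $O(\sqrt{nT\log n})$ each. This second bound is the main difficulty. Chance differences can grow exponentially in $T$, and they can do so in too many directions for a regulator to correct them all. The policy lets them grow, and arranges for their effects on the groups to cancel. That this is always possible follows from a topological property of symmetric systems. The result concerns what an informed regulator can achieve; we do not claim that the policy can be computed efficiently.

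Section 2 describes the market and the regulator. Section 3 gives the results and the reasoning behind them, and Section 4 considers their implications and limits. All proofs are in the Appendix.

\subsection{Related Work}

Coate and Loury \cite{coate} showed that a parity requirement can sustain the stereotype it is meant to remove. After Hu and Chen \cite{hu}, a series of papers studied the effect of fairness constraints on later qualifications \cite{liu18,mouzannar,liu20,zhang}. The guarantees of long-run equality in this line concern low-dimensional population models and need conditions on the dynamics, such as the contraction conditions of Mouzannar et al.\ \cite{mouzannar}. Other work optimizes policies for a given dynamic model \cite{rateike} or measures the utility lost to fairness over time \cite{jabbari}. We know of no earlier bound on the amount of intervention that holds uniformly over interacting populations with unrestricted dynamics.

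Closest to our question are two papers on the fragility of equality. Bowles, Loury and Sethi \cite{bowles} show that segregation can make the equal steady state unstable. Pokharel et al.\ \cite{pokharel} show that in a finite population, chance and a slight advantage for the leading group can permanently separate identical groups. That inequality can return in this way is their observation. We ask how much it costs to prevent.

Our tools come from elsewhere. The idea of governing an unstable system by small corrections goes back at least to Ott, Grebogi and Yorke \cite{ogy}. We use the Borsuk--Ulam theorem of \"Ozaydin, Volovikov and Sarkaria \cite{ozaydin,volovikov,sarkaria}, with a cutting construction from Alon's necklace theorem \cite{alon}. Applying such a theorem on a random sphere, to show that a zero set is large, is an idea from the study of waist inequalities \cite{gromov}. To steer a random process into a rare event we use Marton's coupling \cite{marton}; related online procedures appear in \cite{lls,etesami}. Our contribution is to show that these ideas control an arbitrary symmetric market, and that the resulting exponent is the correct one.

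\section{Model}

We do not specify how workers invest or how firms form beliefs. We record only the resulting probability that each worker is hired. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and logarithms are natural.

\subsection{General Setup}

Society consists of a set $V$ of $n$ \emph{lineages}, each of which supplies one worker per generation. The vector $X_t\in\{0,1\}^V$ records who holds a skilled job in generation $t$. As in \cite{hu}, the past acts through a window of $\tau\ge1$ generations, and we call $h_t=(X_{t-\tau},\dots,X_{t-1})$ the \emph{history}. The initial history is arbitrary. Each lineage $i$ also has a permanent \emph{trait} $\omega_i$ in a finite set $\Omega$ of any size, such as its location or its list of contacts.

The market is a function $p(h,\omega)\in[0,1]^V$. Worker $i$ of generation $t$ draws an ability rank $u_{t,i}$, uniform on $[0,1]$ and independent of all other ranks and of the traits. Smaller ranks are better. The market's decision is
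\[
Z_{t,i}=\mathbf 1\{u_{t,i}<p_i(h_t,\omega)\}.
\]
Investment costs, wages, reputations and referrals all enter through $p$.

\begin{assumption}[Bounded influence]\label{a:inf}
There is $L\ge1$ such that changing one entry of $h$, or one trait, changes $p(h,\omega)$ by at most $L$ in norm.
\end{assumption}

One person may matter greatly to a few others or slightly to everyone. Since $L$ can be any constant, the consequences of one decision may grow exponentially over time.

\subsection{Groups and Inherent Equality}

Let $q$ be a prime power and let $G$ be the additive group of the field with $q$ elements. We write $V=\{1,\dots,N\}\times G$, so that $n=qN$. Lineage $(a,g)$ has \emph{position} $a$ and belongs to \emph{block} $g$. Each social group is a union of blocks. The leading case is $q=2$, with groups $B$ and $W$. Larger $q$ allows more groups and unequal population shares.

The positions are divided into $m$ nonempty \emph{sectors}. An outcome satisfies \emph{parity} if, within each sector, all blocks hold the same number of jobs. For $x\in\R^V$ and a sector $S$, put
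\[
(\Delta x)_{S,g}=\sum_{a\in S}x_{(a,g)}-\frac1q\sum_{g'\in G}\sum_{a\in S}x_{(a,g')}.
\]
Parity means $\Delta x=0$. Note that $\|\Delta x\|\le2\|x\|$.

An element $g\in G$ relabels the blocks by $(gx)_{(a,g')}=x_{(a,g'-g)}$. It acts in the same way on histories, traits and ranks. For $q=2$ the only nontrivial relabeling exchanges $B$ and $W$.

\begin{assumption}[Inherent equality]\label{a:eq}
Traits are independent, and the law of $\omega_{(a,g)}$ depends only on $a$. For all $g$ and $\omega$, and every history $h$ whose generations all satisfy parity,
\[
p(gh,g\omega)=g\,p(h,\omega).
\]
\end{assumption}

The symmetry is only in distribution, and the realized society need have none. Firms may also discriminate by group whenever the groups' records differ.

Two examples indicate the scope of the assumptions. In a finite version of Hu and Chen's market, a member of group $\mu$ succeeds with probability $\Psi_\mu(\pi^B,\pi^W)$. Here $\pi^\mu$ is the group's success rate over the window, and the two rates also determine the wage. Both assumptions hold if the $\Psi_\mu$ are Lipschitz and agree when $\pi^B=\pi^W$. In a referral market, a trait lists a bounded number of contacts, each given by a position and by a block relative to the lineage's own. This permits any degree of segregation between blocks. Both assumptions hold if each employed contact divides a bounded amount of help among those who list her, and hiring probabilities are a common Lipschitz function of help received.

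\subsection{Interventions}

A regulator knows $p$ and $\omega$. In generation $t$ she sees $Z_t$ and chooses the actual outcome $X_t$, at cost $\|X_t-Z_t\|$. She may use the past and private randomness, but she does not know future abilities. A \emph{parity policy} makes every $X_t$, $t\ge1$, satisfy parity. The price of permanent fairness is
\[
\Price(\omega)=\inf_{\text{parity policies}}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\E\big[\,\|X_t-Z_t\|\ \big|\ \omega\,\big].
\]
It does not depend on the initial history. A policy designed for one initial history can be run from another by simulating its first $\tau$ generations, at a total cost of at most $\tau n$.

A parity policy is \emph{reactive} if it always makes the fewest reversals that achieve parity in the current generation. This describes the usual constraint, under which thresholds are moved just far enough to close the observed gap.

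A history is \emph{mirrored} if $gh=h$ for all $g$. The regulator can produce one in $\tau$ generations, for example by drawing positions in a lottery and hiring all $q$ workers at each position drawn. This will be our short-term intervention.

\begin{table}[ht]
\centering\small
\caption{Notation}
\begin{tabular}{l|l}
Symbol & Meaning\\\hline
$n,\ q,\ m$ & numbers of lineages, blocks and sectors\\
$\tau,\ L$ & length of the window, bound on influence\\
$h_t,\ \omega,\ u_t$ & history, permanent traits, ability ranks\\
$p(h,\omega)$ & hiring probabilities\\
$Z_t,\ X_t$ & decisions before and after intervention\\
$\Delta x$ & disparities between blocks, by sector
\end{tabular}
\end{table}

\section{Results}

When the market responds only to group reputations, parity removes every relevant difference between the groups. All that remains is to correct a sampling error of order $\sqrt n$. We first show that this reasoning fails in slightly richer markets.

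\subsection{Sustaining Parity}

\begin{prop}\label{p:reactive}
For every multiple $n$ of $18$ there is a market satisfying Assumptions \ref{a:inf} and \ref{a:eq}, with $q=2$, $m=\tau=1$, $L=3$ and no traits, in which the following hold from every initial history.
\begin{enumerate}
\item[(i)] Without intervention, one group almost surely acquires a permanent lead of $n/18$ jobs.
\item[(ii)] Every reactive policy has long-run average cost $n/18$.
\item[(iii)] The price of permanent fairness is at most $\sqrt n$.
\end{enumerate}
\end{prop}

In this market two social circles compete for jobs. Each contains the two groups in equal numbers, so the rise of one circle does not itself violate parity. But in one district, $B$ workers rely on the first circle for referrals and $W$ workers on the second. A reactive policy corrects the resulting gap in every generation and never removes its cause. By (i), no intervention that ends can succeed either.

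Here the remedy is to keep the two circles level. A general market may contain a number of such hidden imbalances comparable to $n$, and keeping them all level would mean regulating much of the market. Our main result shows that this is never necessary.

\begin{theorem}\label{t:upper}
There is a constant $C=C(q,\tau,L)$ such that the following hold in every market satisfying Assumptions \ref{a:inf} and \ref{a:eq}.
\begin{enumerate}
\item[(i)] From any mirrored history and for any $T\ge1$, some policy achieves parity in each of the next $T$ generations with
\[
\frac1T\sum_{t=1}^T\E\|X_t-Z_t\|\le C\sqrt{mnT\log n},
\]
where the expectation includes the draw of the traits.
\item[(ii)] With probability at least $1-\exp(-n^{1/3})$ over the traits,
\[
\Price(\omega)\le C\,(m\log n)^{1/3}\,n^{2/3}.
\]
In particular, this bound always holds when the traits are not random.
\end{enumerate}
\end{theorem}

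To see the idea, take two groups, one sector and no traits, and start from a mirrored history. The gaps in the next $T$ generations are $T$ functions of the workers' abilities. Exchanging the groups' abilities reverses the sign of all of them. After a slight smoothing of the market, the Borsuk--Ulam theorem shows that every symmetric $T$-dimensional sphere of ability profiles contains a profile for which all $T$ gaps vanish. We choose the sphere at random so that each of its points has the true distribution of abilities. Instability may force us to locate the zero to $O(T\log n)$ digits, but there are only $T$ coordinates to locate. Hence the smoothed market, \emph{with no regulation}, stays within one job of parity for $T$ generations with probability at least $\exp(-O(T^2\log n))$.

An event of probability $e^{-H}$ in $M$ independent variables can be forced by changing about $\sqrt{MH}$ of them as they arrive. The regulator does this in a shadow copy of the market and hires as the shadow market does. With $M=nT$, she pays $O(\sqrt{nT\log n})$ per generation. Repeating the lottery every $T$ generations adds $O(n/T)$, and the two costs balance near $T=n^{1/3}$.

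Permanent traits raise a further difficulty. A realized network is not symmetric, the regulator cannot change it, and its effects recur in every generation. We show that it is typically close to a network for which the argument works. She uses that network in the shadow market and pays for the difference.

In Hu and Chen's model the regulator acts only at entry, while reputations depend on later performance, which she cannot dictate. Theorem \ref{t:upper} extends to that setting if entry standards and subsidies can offset the effects of history. Read $Z_{t,i}=1$ as a good outcome on the job.

\begin{corollary}\label{c:entry}
Suppose the regulator cannot alter outcomes. Instead, before each generation she may replace $p(h_t,\omega)$ by $p(h',\omega)$ for a history $h'$ of her choice. The cost is $\|p(h',\omega)-p(h_t,\omega)\|$, the expected number of outcomes affected. With probability at least $1-\exp(-n^{1/3})$ over the traits, she can hold the long-run averages of both the expected cost and $\E\|\Delta Z_t\|$ to $O((m\log n)^{1/3}n^{2/3})$.
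\end{corollary}

\subsection{Comparison with All Other Interventions}

Since sampling error has order $\sqrt n$, one might expect a better policy to achieve that rate. None does, even if we accept a substantial disparity.

\begin{theorem}\label{t:lower}
For every sufficiently large even $n$ there is a market satisfying Assumptions \ref{a:inf} and \ref{a:eq}, with $q=2$, $m=\tau=1$, $L=40$ and no traits, that has the following property. Let $\gamma_t$ be the absolute difference between the groups' employment rates. For every policy and every initial history,
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\gamma_t\le\frac1{10}
\quad\Longrightarrow\quad
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E\|X_t-Z_t\|\ge\frac{n^{2/3}}{300}.
\]
Moreover, whenever $n/m$ is a sufficiently large even integer, there is such a market with $m$ sectors whose price is at least $m^{1/3}n^{2/3}/300$.
\end{theorem}

The market is a chain of districts. Each takes its view of the groups from the previous district's record, and exaggerates it. There are of order $n/s$ small districts of size $s$, followed by growing districts that carry the result to most of the population. Every small district adds a chance gap of about $\sqrt s$ jobs. The regulator can remove these gaps as they appear, at a cost of order $n/\sqrt s$. Or she can let them grow and overturn one entire district, at a cost of order $s$. The costs agree at $s\approx n^{2/3}$, and the proof shows that no other strategy improves on their order.

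\section{Discussion}

The hope behind a short-term intervention is that equal groups should not need much help to stay equal. Proposition \ref{p:reactive} shows that the help cannot always end. Theorem \ref{t:upper} shows that it can always be confined to a vanishing share of decisions, and Theorem \ref{t:lower} identifies that share in the worst case. Inherent equality is enough for this conclusion, even when the market magnifies every accident.

The results also affect how the record of a fairness constraint should be read. A constraint that remains heavily binding after many generations might be taken as evidence of a lasting difference between groups. Proposition \ref{p:reactive} shows that this can happen between identical groups. Theorem \ref{t:upper} shows that whenever it does, under our assumptions, another policy achieves the same parity far more cheaply. Such a policy may have to reverse decisions that no audit of the current generation would flag.

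Several limits should be kept in view. The bounds are averages, and the permanent policy repeats its lottery about once every $n^{1/3}$ generations when $m$ is fixed. We count altered decisions and make no claim about welfare. The total number of jobs may differ from the market's choice by up to the number of reversals. Assumption \ref{a:eq} excludes groups whose networks are drawn from different distributions, although by Lemma \ref{l:sim} a departure of size $\varepsilon n$ in $p$ adds at most $\varepsilon n$ to the price. The topological step needs the number of blocks to be a prime power, and we do not know the price for six blocks. Finally, our regulator knows the market and may use exponential time. How closely an efficient regulator with limited data can approach $n^{2/3}$ remains open.

\section*{Appendix}

\subsection*{District markets}

The examples have $q=2$, $\tau=1$ and no traits. Positions are divided into \emph{districts}, and parity is not required within districts. District $j$ has $N_j$ lineages from each group. Its \emph{gap} $d_j\in[-1,1]$ is its number of $B$ jobs minus its number of $W$ jobs, divided by $N_j$. One reversal in the district changes $d_j$ by $1/N_j$.

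A district with \emph{tilt} $\theta\in[-1,1]$ hires each $B$ worker with probability $(1+\theta)/2$ and each $W$ worker with probability $(1-\theta)/2$. Its gap before intervention then has mean $\theta$. If the tilts are odd functions of the previous generation's gaps, Assumption \ref{a:eq} holds. We write $\clip(x)=\max(-1,\min(1,x))$.

\subsection*{Proof of Proposition \ref{p:reactive}}

Let $n=18k$, $N_1=N_2=4k$ and $N_3=k$. Put $\theta=\clip(d_1-d_2)$, using the previous generation's gaps, and give the three districts tilts $\theta,-\theta,\theta$. Changing one entry of the history changes each probability by at most $1/(8k)$. So Assumption \ref{a:inf} holds with $L=3$.

Let $Z^+$ be the outcome with gaps $(1,-1,1)$, in which $B$ leads by $k$ jobs. If $\theta=1$, the market chooses $Z^+$ with certainty. Faced with $Z^+$, a reactive policy makes exactly $k$ reversals. After at most $k$ reversals we still have $d_1-d_2\ge7/4$, so the next value of $\theta$ is $1$. Thus, under a reactive policy or under none, once the market chooses $Z^+$ it does so forever. The same holds for the opposite outcome $Z^-$.

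If $\theta\ge0$, each decision agrees with $Z^+$ with probability at least $1/2$. If $\theta\le0$, the same is true of $Z^-$. In each generation, one of the two is therefore chosen with conditional probability at least $2^{-n}$, so almost surely one is eventually chosen. This proves (i) and (ii).

For (iii), close the gap in each district separately. After the first generation $\theta=0$, and the difference in jobs in district $j$ has mean $0$ and variance $N_j/2$. The expected cost is at most $\sum_j\sqrt{N_j/2}\le\sqrt{3n/4}$. \qed

\subsection*{Proof of Theorem \ref{t:upper}}

We begin with three tools. For $D\ge1$, let $J_D$ be the space of tuples $z=(\beta_j,g_j)_{j=0}^D$ with $\beta_j\ge0$, $\sum_j\beta_j^2=1$ and $g_j\in G$, where the label $g_j$ is disregarded when $\beta_j=0$. This is the $(D+1)$-fold join of $G$, with barycentric coordinates $\beta_j^2$. An element $g$ acts by adding $g$ to every label.

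\begin{lemma}[\cite{ozaydin,volovikov,sarkaria}]\label{l:bu}
Let $G$, the additive group of a finite field, act linearly on a real vector space $Y$ of dimension $D$, with no nonzero vector fixed by all of $G$. Every continuous map $J_D\to Y$ that commutes with the action has a zero.
\end{lemma}

For $q=2$ this is the Borsuk--Ulam theorem. The next lemma is Marton's coupling \cite{marton}. We include its proof because we need the coupling to work online.

\begin{lemma}\label{l:marton}
Let $U=(U_1,\dots,U_M)$ have independent coordinates, each real or finite-valued, and suppose $\Pr(U\in A)\ge e^{-H}$. One can generate $U^*$ with the law of $U$ conditioned on $A$, choosing $U^*_k$ from $U_1,\dots,U_k$ and private randomness, so that
\[
\E\,\#\{k:U_k^*\ne U_k\}\le\sqrt{MH/2}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the law of $U$ and $Q=P(\cdot\mid A)$. Let $Q_k$ be the conditional law under $Q$ of coordinate $k$, given that the earlier coordinates equal $U_1^*,\dots,U_{k-1}^*$. The variable $U_k$ is independent of the past and has law $P_k$. Draw $U_k^*$ given $U_k$ from a maximal coupling of $P_k$ and $Q_k$. Then $U^*$ has law $Q$. By Pinsker's inequality, the conditional probability of a change at step $k$ is at most $\sqrt{\mathrm{KL}(Q_k\|P_k)/2}$. By the chain rule, $\sum_k\E\,\mathrm{KL}(Q_k\|P_k)=\mathrm{KL}(Q\|P)\le H$. The Cauchy--Schwarz inequality completes the proof.
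\end{proof}

We may assume that the regulator sees the current ranks $u_t$. Indeed, she can draw them from their conditional law given $Z_t$, $h_t$ and $\omega$, which yields the same joint distribution.

\begin{lemma}\label{l:sim}
Fix the traits in two markets with the same lineages, sectors and window. If their hiring probabilities differ by at most $\varepsilon$ in norm at every history, their prices differ by at most $\varepsilon$.
\end{lemma}

\begin{proof}
From the ranks, the regulator of one market computes what the other market would decide at the same history. The two decisions differ in at most $\varepsilon$ entries in expectation. She then follows a policy for the other market.
\end{proof}

Now fix $T$ and a mirrored history, placed in generations $1-\tau,\dots,0$. Constants in $O(\cdot)$ depend only on $q,\tau,L$. Put
\[
D=m(q-1)T,\qquad
\delta=\frac1{8(D+1)nT(1+nL)^T},\qquad
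H=\log2+(D+1)\log\frac{3q}{\delta}.
\]
Since $D+1\le mqT\le nT$, we have $H=O(mT^2\log n)$.

\paragraph{Step 1: the shadow market.}
Define
\[
\bar p(h,\omega)=\frac1q\sum_{g\in G}g^{-1}p(gh,g\omega),
\]
where $g^{-1}$ is the inverse relabeling. This function commutes with $G$ at every history and satisfies Assumption \ref{a:inf}. By Assumption \ref{a:eq}, it equals $p$ at histories that satisfy parity.

A \emph{mixed profile} $\alpha$ assigns to each lineage a probability distribution $\alpha_i$ on $\Omega$. An ordinary trait profile is a mixed profile of point masses. Let $\rho(\alpha,\alpha')=\sum_i d_{\mathrm{TV}}(\alpha_i,\alpha'_i)$. Extend $\bar p$ to mixed profiles and to histories with entries in $[0,1]$ by taking its expectation over independent traits and independent Bernoulli entries. The extension commutes with $G$. Coupling each coordinate maximally gives
\begin{equation}\label{e:lip}
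\|\bar p(h,\alpha)-\bar p(h',\alpha')\|\le L\big(\|h-h'\|+\rho(\alpha,\alpha')\big).
\end{equation}

Given $\alpha$ and ranks $u\in[0,1]^{nT}$, the \emph{shadow path} equals the mirrored history for $t\le0$. For $1\le t\le T$ it is defined by
\[
r_t=\bar p\big((x_{t-\tau},\dots,x_{t-1}),\alpha\big),\qquad
x_{t,i}=\min\big\{1,\max\{0,\,n(r_{t,i}-u_{t,i})\}\big\}.
\]
Let $F(\alpha,u)=(\Delta x_1,\dots,\Delta x_T)$. Its values lie in the space $Y$ of arrays indexed by generation, sector and block that sum to zero over blocks. This space has dimension $D$. An array fixed by $G$ is constant over blocks and is therefore zero. Since the initial history is mirrored, induction on $t$ gives $F(g\alpha,gu)=gF(\alpha,u)$.

For two inputs $(\alpha,u)$ and $(\alpha',u')$, put
\[
e_t=\rho(\alpha,\alpha')+\|u-u'\|+\sum_{s=1}^t\|x_s-x'_s\|.
\]
By \eqref{e:lip} and $L\ge1$, we have $\|x_t-x'_t\|\le nLe_{t-1}$, so $e_t\le(1+nL)e_{t-1}$. Hence
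\begin{equation}\label{e:Flip}
\|F(\alpha,u)-F(\alpha',u')\|\le2(1+nL)^T\big(\rho(\alpha,\alpha')+\|u-u'\|\big).
\end{equation}

Call $\alpha$ \emph{good} if $\Pr(\|F(\alpha,u)\|\le1)\ge e^{-H}$ when $u$ is uniform on $[0,1]^{nT}$.

\paragraph{Step 2: every trait profile can be rearranged into a good profile.}
Fix $\omega$. For $z\in J_D$, cut $[0,N]$ at the points $c_0=0$ and $c_{j+1}=c_j+N\beta_j^2$. Let $\lambda_{a,j}$ be the length of $[a-1,a]\cap[c_j,c_{j+1}]$, so that $\sum_j\lambda_{a,j}=1$. Define the mixed profile $\alpha^z$ by letting a lineage $i$ at position $a$ take the trait $(g_j\omega)_i$ with probability $\lambda_{a,j}$.

Let $\xi_0,\dots,\xi_D$ be independent standard Gaussian vectors in $\R^{nT}$, and set
\[
u^z=\Phi\Big(\sum_{j=0}^D\beta_j\,g_j\xi_j\Big),
\]
where the normal distribution function $\Phi$ is applied to each coordinate. Each $g_j$ permutes coordinates, and $\sum_j\beta_j^2=1$. So for every fixed $z$, the vector $u^z$ is uniform on $[0,1]^{nT}$.

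For every value of $(\xi_j)$, the map $z\mapsto F(\alpha^z,u^z)$ is continuous on $J_D$ and commutes with $G$. By Lemma \ref{l:bu} it has a zero.

The nonnegative unit vectors $\beta$ have a Euclidean $\delta$-net, consisting of such vectors, with at most $(3/\delta)^{D+1}$ points. Attaching all possible labels gives a fixed set $\mathcal N$ of at most $(3q/\delta)^{D+1}$ tuples. Given a zero $z$, choose $z'\in\mathcal N$ with the same labels and with $\|\beta-\beta'\|_2\le\delta$.

Each of the $D$ interior cuts moves by at most $N\sum_j|\beta_j^2-\beta_j'^2|\le2N\delta$. The points of $[0,N]$ that change intervals therefore have total length at most $2ND\delta$. As there are $q$ lineages at each position, $\rho(\alpha^z,\alpha^{z'})\le2nD\delta$. Since $\Phi$ is $1$-Lipschitz, we also have $\|u^z-u^{z'}\|\le\delta\sum_j\|\xi_j\|$.

By Markov's inequality, $\sum_j\|\xi_j\|\le2(D+1)nT$ with probability at least $1/2$. On that event, \eqref{e:Flip} gives
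\[
\|F(\alpha^{z'},u^{z'})\|\le2(1+nL)^T\cdot4(D+1)nT\delta=1.
\]
By the union bound,
\[
\sum_{z'\in\mathcal N}\Pr\big(\|F(\alpha^{z'},u^{z'})\|\le1\big)\ge\frac12 .
\]
Some term is at least $e^{-H}$. The corresponding profile $\alpha^{z'}$ does not depend on $(\xi_j)$, and $u^{z'}$ is uniform. So $\alpha^{z'}$ is good.

\paragraph{Step 3: a typical trait profile is close to a good profile.}
Round the cuts of this $z'$ down to integers. The resulting profile is an ordinary one, $\sigma\omega$, where $\sigma$ applies $g_j$ to the positions in the $j$th rounded interval. It agrees with $\alpha^{z'}$ at every position $a$ for which $(a-1,a)$ contains no cut. Thus $\rho(\sigma\omega,\alpha^{z'})\le qD$.

Let $A$ be the set of ordinary profiles within distance $qD$ of a good profile. We have shown that every $\omega$ is sent into $A$ by one of a fixed family of at most $(N+1)^Dq^{D+1}\le(2n)^{D+1}$ maps $\sigma$. Each such map permutes traits within positions, so it preserves their law by Assumption \ref{a:eq}. Hence $\Pr(\omega\in A)\ge(2n)^{-(D+1)}$.

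Lemma \ref{l:marton} now bounds the expected Hamming distance from $\omega$ to $A$. We can therefore assign to each $\omega$ a good profile $\alpha(\omega)$ such that
\begin{equation}\label{e:traits}
\E\,\rho(\omega,\alpha(\omega))\le qD+\sqrt{n(D+1)\log(2n)/2}.
\end{equation}
This bound does not involve the precision $\delta$. Using $H$ here would lose a factor of $\sqrt T$.

\paragraph{Step 4: the policy.}
Fix $\omega$ and let $\alpha=\alpha(\omega)$. Order the $nT$ ranks by generation. The regulator applies Lemma \ref{l:marton} to them, with the event $\|F(\alpha,\cdot)\|\le1$. This produces ranks $u^*$ online. From now on, let $r_t$ and $x_t$ belong to the shadow path of $(\alpha,u^*)$. Then $\sum_{t=1}^T\|\Delta x_t\|\le1$ almost surely.

In generation $t$ she computes $y_{t,i}=\mathbf 1\{u^*_{t,i}<r_{t,i}\}$. She chooses as $X_t$ an outcome satisfying parity that is nearest to $y_t$. This uses no future information, and parity holds in every generation.

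\paragraph{Step 5: the cost.}
Let $f_t$ count the $i$ with $r_{t,i}-1/n<u^*_{t,i}<r_{t,i}$, and let $f=\sum_tf_t$. Then $\|y_t-x_t\|\le f_t$.

If the shadow path were driven by unconditioned ranks, each index would be counted with conditional probability at most $1/n$, given the earlier ranks. The mean of $e^f$ would then be at most $(1+(e-1)/n)^{nT}\le e^{2T}$. Conditioning on an event of probability at least $e^{-H}$ multiplies this mean by at most $e^H$. By Jensen's inequality,
\begin{equation}\label{e:f}
\E f\le H+2T.
\end{equation}

Within a sector, we can equalize the blocks' job counts in $y_t$ by moving each count to a median count. A median minimizes the sum of absolute deviations, so this takes at most $\|\Delta y_t\|$ changes over all sectors. Thus $\|X_t-y_t\|\le\|\Delta y_t\|\le\|\Delta x_t\|+2f_t$, and
\begin{equation}\label{e:round}
\sum_{t=1}^T\|X_t-y_t\|\le1+2f,\qquad \sum_{t=1}^T\|X_t-x_t\|\le1+3f.
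\end{equation}

It remains to compare $y_t$ with $Z_t$. They can differ at $i$ only if $u^*_{t,i}\ne u_{t,i}$, or if $u_{t,i}$ lies between $r_{t,i}$ and $p_i(h_t,\omega)$. Both of these thresholds are determined before generation $t$, and $u_t$ is independent of the past. The expected number of indices of the second kind is therefore $\E\|r_t-p(h_t,\omega)\|$. The actual history satisfies parity, so $p(h_t,\omega)=\bar p(h_t,\omega)$. By \eqref{e:lip},
\[
\|r_t-p(h_t,\omega)\|\le L\rho(\omega,\alpha)+L\sum_{s=t-\tau}^{t-1}\|X_s-x_s\|,
\]
where the terms with $s\le0$ vanish. Combining this with Lemma \ref{l:marton}, \eqref{e:f} and \eqref{e:round} gives
\[
\sum_{t=1}^T\E\big[\|X_t-Z_t\|\,\big|\,\omega\big]\le\sqrt{nTH/2}+LT\rho(\omega,\alpha)+(1+L\tau)(1+3H+6T).
\]
Average over $\omega$ using \eqref{e:traits}, and divide by $T$. The result is
\[
O\big(\sqrt{mnT\log n}+mT\log n\big).
\]
If $mT\log n\le n$, the first term dominates. Otherwise (i) is immediate, because no generation costs more than $n$. This proves (i).

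\paragraph{Step 6: permanent parity.}
If $m\log n\ge n$, then (ii) follows from $\Price\le n$. Otherwise take $T=\lceil(n/(m\log n))^{1/3}\rceil$. Alternate $\tau$ generations that install a fixed mirrored history with $T$ generations of the policy above. Mirrored outcomes satisfy parity, so this is a parity policy. By (i),
\[
\E\Price(\omega)\le\frac{\tau n}{T}+O\big(\sqrt{mnT\log n}\big)=O\big((m\log n)^{1/3}n^{2/3}\big).
\]
By Assumption \ref{a:inf} and Lemma \ref{l:sim}, changing one trait changes the price by at most $L$. McDiarmid's inequality \cite{mcdiarmid} says that such a function of $n$ independent variables exceeds its mean by more than $v$ with probability at most $\exp(-2v^2/(nL^2))$. Taking $v=Ln^{2/3}$ proves (ii). \qed

\subsection*{Proof of Corollary \ref{c:entry}}

Take a parity policy whose long-run average cost is at most $\Price(\omega)+1$. The regulator runs it on paper, keeping a paper history $h'_t$ that initially equals the actual one. In generation $t$ she installs the probabilities $p(h'_t,\omega)$. The actual outcome $Z_t$ then has the law of the market's decision at $h'_t$. She gives $Z_t$ to the policy and enters its answer $X_t$ in the paper history.

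The actual history consists of the $Z_s$, and the paper history of the $X_s$. By Assumption \ref{a:inf}, her cost in generation $t$ is at most $L\sum_{s=t-\tau}^{t-1}\|X_s-Z_s\|$, omitting terms with $s\le0$. Also
\[
\|\Delta Z_t\|=\|\Delta(Z_t-X_t)\|\le2\|X_t-Z_t\|.
\]
Averaging over $t$ and applying Theorem \ref{t:upper}(ii) proves both bounds. \qed

\subsection*{Proof of Theorem \ref{t:lower}}

\paragraph{The market.}
Let $N=n/2$, $s=\lfloor(N/400)^{2/3}\rfloor$ and $K=\lceil48\sqrt s\,\rceil$. Take $n$ large enough that $4\le s\le N/20$. Districts $0,\dots,K$ have $N_j=s$, and their sizes sum to at most $50s^{3/2}\le N/8$. The following districts have sizes $2s,4s,8s,\dots$, for as long as the size is at most $N/10$. These sizes sum to at most $N/5$, and the largest exceeds $N/20$. A last district $R$ contains all remaining positions. Thus $N_R\ge2N/3$, every $N_j$ is at least $s$, and $N_j/N_{j-1}\le20$.

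Let $d_{t,j}$ be the gap of district $j$ in $X_t$, and let $\tilde d_{t,j}$ be its gap in $Z_t$. District $0$ has tilt $0$. District $j\ge1$ has tilt $\clip(2d_{t-1,j-1})$. Changing one entry in district $j-1$ changes each of $2N_j$ probabilities by at most $1/N_{j-1}$. So Assumption \ref{a:inf} holds with $L=40$.

\paragraph{Growth of gaps.}
Put $\kappa=1/(16\sqrt s)$. Let $\kappa_j=\kappa$ for $1\le j\le K$, and $\kappa_j=0$ for $j>K$. Condition on everything before generation $t$, and write $b=|d_{t-1,j-1}|$. We claim that
\begin{equation}\label{e:drift}
\E|\tilde d_{t,j}|\ge b+\kappa_j(1-b).
\end{equation}
Jensen's inequality gives $\E|\tilde d_{t,j}|\ge\min(1,2b)$. This proves \eqref{e:drift} when $j>K$ or $b\ge\kappa$.

In the remaining case the tilt satisfies $|\theta|\le2\kappa\le1/2$. Let $S=s\tilde d_{t,j}$ and $S_0=S-\E S$. Then $S_0$ is a sum of $2s$ independent centered variables bounded by $1$ in absolute value. Its variance is $v=s(1-\theta^2)/2\ge s/4\ge1$. Hence $\E S_0^4\le v+3v^2\le4v^2$, and H\"older's inequality gives
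\[
\E|S_0|\ge\frac{(\E S_0^2)^{3/2}}{(\E S_0^4)^{1/2}}\ge\frac{\sqrt v}2\ge\frac{\sqrt s}4 .
\]
Since $\E|S_0|\le2\E|S|$, we obtain $\E|\tilde d_{t,j}|\ge1/(8\sqrt s)=2\kappa\ge b+\kappa$. This proves \eqref{e:drift}.

\paragraph{Counting reversals.}
Let $c_{t,j}$ be the expected number of reversals in district $j$ in generation $t$, and let $w_{t,j}=1-\E|d_{t,j}|\in[0,1]$. A reversal changes a gap by at most $1/s$. So \eqref{e:drift} implies
\[
w_{t,j}\le(1-\kappa_j)\,w_{t-1,j-1}+c_{t,j}/s .
\]
We have $(1-\kappa)^K\le e^{-3}<1/20$. Iterating along the chain, for $t\ge R$,
\begin{equation}\label{e:chain}
w_{t,R}\le\frac1{20}+\frac1s\sum_{j=1}^Rc_{t-R+j,\,j}.
\end{equation}

The last district contains at least two thirds of each group, so $\gamma_t\ge\frac23|d_{t,R}|-\frac13$. Equivalently, after taking expectations, $w_{t,R}\ge\frac12-\frac32\E\gamma_t$. Under the hypothesis of the theorem, the lower limit of the averages of $w_{t,R}$ is therefore at least $7/20$.

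Now average \eqref{e:chain} over $t$. Each $c_{t,j}$ appears at most once, so
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E\|X_t-Z_t\|\ge\frac{3s}{10}=\frac3{10}\Big\lfloor\Big(\frac n{800}\Big)^{2/3}\Big\rfloor\ge\frac{n^{2/3}}{300}
\]
for large $n$.

For the last statement, take $m$ disjoint copies with $n/m$ lineages each, and make each copy a sector. Inequality \eqref{e:drift} holds conditionally on the past of all copies, so the bound applies to each copy under any parity policy. The total is at least $m(n/m)^{2/3}/300$. \qed

\end{document}
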